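# Bayesian Nonparametrics for Count Series with Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rounding a stationary Gaussian process produces a count series with any desired marginal distribution. We ask how well the latent dependence can be learned from one such series when the marginal distribution and the latent spectral density are both modeled nonparametrically. The spectral density is $|1-e^{i\lambda}|^{-\alpha}e^{g(\lambda)}$, where $0\le\alpha\le\bar\alpha<1$ and $g$ has mean zero and lies in a known Sobolev ball of order $s>3/2$. The marginal distribution has a Dirichlet process mixture of rounded Gaussians as its prior. If the true $g$ is $\beta$-Hölder, and the true marginal is nondegenerate with all moments finite, then the exact posterior for the log spectral density contracts in $L_2$ at the rate $(\log n/n)^{\beta/(2\beta+1)}$. The prior does not depend on $\beta$. For $\beta>s$ this is, up to the logarithm, the minimax rate for observing the Gaussian process itself. Under long memory the exponentially powerful tests of the usual theory do not exist. We construct substitutes that are insensitive to the local level of the latent process.

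**Keywords:** Adaptive estimation; Count time series; Gaussian copula; Hermite rank; Long memory; Posterior contraction; Rounded Gaussian distribution

## 1. INTRODUCTION

Much is known about Bayesian estimation of the spectrum of a Gaussian time series. Rousseau, Chopin and Liseo (2012) showed that fractional exponential priors recover a long memory spectral density at the minimax rate, up to a logarithm. Kruijer and Rousseau (2013) studied the posterior of the memory parameter. Both analyses rest on the explicit Gaussian likelihood.

For counts, Canale and Dunson (2011) proposed to round a continuous latent variable. Their Lemma 2 shows that rounding cannot increase Kullback-Leibler divergence, so prior support passes from the latent model to the counts. For independent observations this is enough for consistency. They closed by suggesting latent Gaussian dynamics as a model for time series. Rounded processes were developed by Canale and Dunson (2013), and stationary versions with a prescribed marginal by Jia et al. (2023). Livsey et al. (2018) used clipped long memory Gaussian series to model hurricane counts.

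Existing theory covers other aspects of these models. Düker, Lund and Pipiras (2023) give concentration bounds for moment estimators of latent autocovariances. Tang et al. (2021) prove consistency of a Whittle posterior for the spectrum of an observed non-Gaussian series. That spectrum differs from the latent one, since a nonlinear transformation adds convolution powers of the latent spectral density. Under long memory the transformation can change the asymptotics, and Whittle estimators may lose their root-$n$ rate even in parametric models (Giraitis and Taqqu 1999). Dalla, Giraitis and Hidalgo (2006) obtain rates for the memory parameter of transformed series. We know of no estimator, Bayesian or otherwise, that has been shown to recover the whole latent long memory spectrum from counts at the Gaussian rate.

Such a result requires a converse to the lemma of Canale and Dunson: latent laws that are far apart must stay far apart after rounding. In its natural form the converse is false. A long memory process can remain at an unusual level for the whole observation period at a cost of only $n^{1-\alpha}\log n$ in log probability, and then every count is zero. We prove that the converse does hold on a single event of high probability, uniformly in the unknown marginal distribution. Nearly minimax adaptive posterior rates follow throughout the stationary long memory range.

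Section 2 describes the prior and states the main results. Section 3 constructs the tests, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2. ROUNDED GAUSSIAN PROCESS PRIORS

### 2.1 Rounding a stationary process

Integrals, convolutions and the norm $\|\cdot\|_2$ in the frequency domain refer to $d\lambda/(2\pi)$ on $[-\pi,\pi]$, and $|\lambda|$ is the distance to $2\pi\mathbb Z$. Fix $0<\bar\alpha<1$, $s>3/2$ and $L>0$, and let

$$\Theta=\Big\{\theta=(\alpha,b):\ 0\le\alpha\le\bar\alpha,\ \sum_{j\ge1}j^{2s}b_j^2\le L^2\Big\}.$$

Under $\theta$, the process $(Z_t)$ is centered, stationary and Gaussian, with spectral density

$$f_\theta(\lambda)=|1-e^{i\lambda}|^{-\alpha}e^{g_\theta(\lambda)},\qquad g_\theta(\lambda)=\sum_{j\ge1}b_j\cos j\lambda, \tag{1}$$

and autocovariance $\gamma_\theta(l)=\int f_\theta\cos l\lambda$. Counts with an unknown marginal cannot identify the scale of $Z$, so (1) is normalized by $\int\log f_\theta=0$.

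For a probability mass function $p$ on $\{0,1,\dots\}$ with distribution function $F$, set

$$Y_t=j\quad\text{if}\quad F(j-1)<\Phi\{Z_t/\gamma_\theta(0)^{1/2}\}\le F(j).$$

Then $Y_t\sim p$. Write $P_{p,\theta}$ for the law of $(Y_1,\dots,Y_n)$. The true values are $(p_0,\theta_0)$, with $\theta_0\in\Theta$ and $p_0$ not a point mass, and a subscript zero refers to them. We measure error by

$$d(\theta,\theta_0)=\|\log f_\theta-\log f_0\|_2 .$$

Positive constants $c,C$ may change from line to line. They may depend on $\Theta$, the prior and the truth, but not on $n$, on the block length $m$ introduced below, or on the alternative $(p,\theta)$.

Under the prior $\Pi$, the parameters $p$, $\alpha$ and $b$ are independent, and $\alpha$ is uniform on $[0,\bar\alpha]$. To draw $b$, take a Poisson variable $K$, let $(b_1,\dots,b_K)$ be uniform on the ellipsoid $\sum_{j\le K}j^{2s}b_j^2\le L^2$, and set the remaining coefficients to zero. The prior on $p$ is left general until Section 2.3.

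### 2.2 Properties

The first lemma carries the Kullback-Leibler bound of Canale and Dunson (2011) over to dependent data. Let $\Sigma_\theta$ be the covariance matrix of $(Z_1,\dots,Z_n)$, and put

$$v(p)^2=\sum_jp_0(j)\log_+^2\{p_0(j)/p(j)\}.$$

**Lemma 1.** *If $(1-\eta)\Sigma_0\le\Sigma_\theta\le(1+\eta)\Sigma_0$ with $\eta\le c$, and $v(p)\le1$, then $KL(P_0,P_{p,\theta})\le Cn\{\eta^2+v(p)^{1/4}\}$.*

The converse is the following.

**Theorem 1.** *There are constants $c,C$ such that, for all integers $m,n$ with $C\le m\le n/4$, there is an event $\mathcal E$ determined by $Y_1,\dots,Y_n$ with the following properties. First, $P_0(\mathcal E^c)\le Cm^{-(1-\bar\alpha)/2}$. Second, for every $\theta\in\Theta$ with $d(\theta,\theta_0)\ge Cm^{-1/2}$ there is a rejection region $\mathcal R_\theta$ with*

$$P_0(\mathcal R_\theta)\le e^{-cn/m},\qquad \sup_pP_{p,\theta}(\mathcal E\setminus\mathcal R_\theta)\le e^{-cn/m}.$$

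*The supremum is over all count distributions.*

Thus, on $\mathcal E$, spectra at a small distance $\epsilon$ are separated with error $e^{-cn\epsilon^2}$, as they are with Gaussian data.

**Remark 1.** The event $\mathcal E$ cannot be dropped. Suppose $p(0)>0$. Shifting $Z$ by $-C(\log n)^{1/2}$ makes all $n$ counts zero with probability at least $1/2$. The shift has Kullback-Leibler cost $O(n^{1-\alpha}\log n)$, because $\mathbf 1'\Sigma_\theta^{-1}\mathbf 1=O(n^{1-\alpha})$ (Adenstedt 1974). Hence the zero sequence has probability at least $\exp\{-O(n^{1-\alpha}\log n)\}$. No test between two such models with positive memory exponents has both errors exponentially small in $n$.

Lemma 1 and Theorem 1 lead to the main result.

**Theorem 2.** *Let $\theta_0\in\Theta$, let $p_0$ not be a point mass, and let the periodic function $g_0$ be Hölder of order $\beta\ge1$. Put $\epsilon_n=(\log n/n)^{\beta/(2\beta+1)}$, and suppose that for large $n$*

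$$\Pi\{p:\ v(p)\le n^{-4}\}\ge e^{-Cn\epsilon_n^2}. \tag{2}$$

*Then for every $M_n\to\infty$,*

$$\Pi\{d(\theta,\theta_0)>M_n\epsilon_n\mid Y_1,\dots,Y_n\}\to0$$

*in $P_0$-probability. The posterior probabilities of the events*

$$|\alpha-\alpha_0|>M_n(\log n/n)^{(2\beta-1)/(4\beta+2)}\qquad\text{and}\qquad \sup_j|F(j)-F_0(j)|>M_nn^{\alpha_0/2}\epsilon_n$$

*also tend to zero in $P_0$-probability.*

For $\beta>s$, the rate for $d$ is minimax over Hölder balls up to the logarithm, even if $Z$ is observed and $\alpha_0,p_0$ are known. This is the standard Fano argument (Tsybakov 2009, Section 2.6). Sums of $k$ disjoint, even, mean zero bumps of height $ck^{-\beta}$ give $e^{ck}$ functions $g$ at mutual distance at least $ck^{-\beta}$. They belong to the Sobolev ball for large $k$, and their Gaussian laws have divergences at most $Cnk^{-2\beta}$. One takes $k$ to be a large multiple of $n^{1/(2\beta+1)}$.

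### 2.3 Some examples

Condition (2) holds for the prior of Canale and Dunson (2011).

**Corollary 1.** *Let $p$ be a Dirichlet process location-scale mixture of Gaussians with a normal-gamma base measure, rounded at the thresholds $-\infty,1,2,\dots$. If $p_0$ has finite moments of all orders, then (2) holds for every $\beta$.*

This includes Poisson and negative binomial marginals, their zero-inflated versions, and all nondegenerate distributions with finite support. In particular it includes a binary series obtained by clipping at an unknown level. On the latent side, (1) includes, up to scale, every stationary invertible FARIMA process with nonnegative memory parameter, once $\bar\alpha$ and $L$ are large enough.

## 3. TESTS THAT IGNORE THE LATENT LEVEL

### 3.1 Quadratic statistics

Fix $j_*$ with $\pi_0=1-F_0(j_*)\in(0,1)$. The tests use only

$$V_t=1\{Y_t>j_*\}=1\{Z_t>\tau\}.$$

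The threshold $\tau$ depends on $(p,\theta)$, and we treat it as a free parameter with true value $\tau_0$. Put

$$\delta=(1-\bar\alpha)/4,\qquad q=\lceil1/\delta\rceil,\qquad \sigma^2=\tfrac12\inf_{\theta,\lambda}f_\theta(\lambda)>0 .$$

Write $Z=W+\sigma\xi$, where $\xi$ is standard white noise and $W$ is an independent Gaussian process with spectral density $f_\theta-\sigma^2$. Given $W$, the $V_t$ are independent with means $\Phi\{(W_t-\tau)/\sigma\}$.

For a finitely supported sequence $a=(a_l)_{l\ge1}$, define

$$\tilde a(\lambda)=\sum_la_l(1-\cos l\lambda),\qquad \|a\|_\theta=\|\tilde af_\theta\|_2,$$

$$(AV)_t=\sum_la_l(2V_t-V_{t+l}-V_{t-l}),\qquad G_a=V_0(AV)_0 .$$

The mean of $G_a$ is $\sum_la_l\Pr(V_0\ne V_l)$. Rounding acts on covariances lag by lag, while the norm is defined in the frequency domain. The next lemma connects the two. For a function $B$, let $(\mathsf M_Ba)_l=B\{\gamma_\theta(l)\}a_l$.

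**Lemma 2.** *Let $B$ be $C^q$ on an interval containing $0$ and all $\gamma_\theta(l)$, $l\ge1$. Then $\|\mathsf M_Ba\|_\theta\le C\|B\|_{C^q}\|a\|_\theta$. Moreover $\mathsf M_B-B(0)$ is compact, in the sense that it maps $\|\cdot\|_\theta$-bounded sets to totally bounded sets.*

Fix a constant $C_0$. Call $G=G_a+G'$ *regular under $\theta$* if

- $a$ is supported on $\{1,\dots,k\}$ with $k^3\le m$, and $\|a\|_\theta\le C_0$;
- $G'$ is a function of $(V_t)_{|t|\le C_0}$, and $|G'|\le C_0$.

Let $\bar G$ be the average of the translates of $G$ by $1,\dots,m$. Let $e_\theta(\tau)$ be its mean under $\theta$ at threshold $\tau$.

**Lemma 3.** *If $G$ is regular under $\theta$ and $I$ is an interval of length at most one, then, with $C$ depending on $C_0$,*

$$E_\theta\sup_{\tau\in I}E\big[\{\bar G-e_\theta(\tau)\}^2\mid W\big]\le\frac Cm+Cm^{\bar\alpha-1}\max_{1\le j\le2q}\sup_I|e_\theta^{(j)}|^2 .$$

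### 3.2 Flat statistics

By Lemma 3, long memory slows the convergence of $\bar G$ only through the sensitivity of its mean to the threshold. This reflects the familiar link between Hermite rank and derivatives under a shift (Taqqu 1975; Breuer and Major 1983; Bai and Taqqu 2018). We therefore look for statistics whose mean is nearly constant in $\tau$ but responds to $\theta$. Let

$$I(\theta)=\{\tau:\ |{\Pr}_\theta(Z_0>\tau)-\pi_0|\le2m^{-\delta}\}.$$

**Lemma 4.** *Let $m\to\infty$, and let $\theta=\theta_m\in\Theta$ satisfy $\epsilon=d(\theta,\theta_0)\to0$ and $m\epsilon^2\to\infty$. Along a subsequence there are statistics $G=G_m$, regular under both $\theta$ and $\theta_0$ with a fixed $C_0$, such that*

$$\sup_{I(\theta_0)}|e_{\theta_0}-e_{\theta_0}(\tau_0)|=o(\epsilon),\qquad \liminf\ \epsilon^{-1}\inf_{I(\theta)}|e_\theta-e_{\theta_0}(\tau_0)|>0 .$$

*The derivatives of orders $1,\dots,2q$ of $e_{\theta_0}$ on $I(\theta_0)$, and of $e_\theta$ on $I(\theta)$, are $O(\epsilon)$.*

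### 3.3 Combining blocks

Consider the block of times $1-m,\dots,2m$. Call it *central* if $|m^{-1}\sum_{t=1}^mV_t-\pi_0|\le m^{-\delta}$.

**Lemma 5.** *There is a constant $C$ such that, if $m\ge C$ and $d(\theta,\theta_0)\ge Cm^{-1/2}$, some event $R$ determined by the $V_t$ in the block satisfies*

$$E_{\theta_0}\sup_\tau\Pr(\text{central},R\mid W)\le\tfrac1{16},\qquad E_\theta\sup_\tau\Pr(\text{central},R^c\mid W)\le\tfrac1{16}.$$

The supremum over $\tau$ makes these conditional error probabilities invariant under adding a constant to $W$ on the block. They therefore depend only on the increments within the block, and increments in different blocks are weakly dependent.

**Lemma 6.** *Let $X_i$ be the vector of increments of $W$ within the block translated by $4mi$. There is $\kappa\ge1$, not depending on $\theta$, $m$ or $N$, such that*

$$\mathrm{Cov}(X_1,\dots,X_N)\le\kappa\,\mathrm{diag}\{\mathrm{Cov}(X_1),\dots,\mathrm{Cov}(X_N)\}. \tag{3}$$

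We combine this with Theorem 1 of Chen, Dafnis and Paouris (2015). It states that centered jointly Gaussian vectors satisfying (3) obey

$$E\prod_i\phi_i(X_i)\le\prod_i\{E\phi_i(X_i)^\kappa\}^{1/\kappa} \tag{4}$$

for all nonnegative measurable $\phi_i$. A vote among the central blocks then proves Theorem 1.

## 4. DISCUSSION

Under the conditions of Theorem 2, rounding at unknown thresholds does not change the exponent of the rate at which the latent spectrum is learned. This holds however close $\alpha_0$ is to one. The statistics of Section 3 appear only in the proof, and the procedure itself is the ordinary posterior.

We do not claim that the two secondary rates in Theorem 2 are optimal. For the memory parameter, priors of this type are suboptimal even with Gaussian data (Kruijer and Rousseau 2013). The bound for the marginal distribution tends to zero only if $\alpha_0<2\beta/(2\beta+1)$, and we have not proved consistency for the marginal outside that range. The result for the spectrum has no such restriction. Our proof needs the known Sobolev bound of order $s>3/2$, and it does not cover negative memory or spatial data.

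## APPENDIX

The functions $g_\theta$ are bounded in $C^1$, since $\sum j|b_j|\le C$. Hence, writing $f=f_\theta$ and $\gamma=\gamma_\theta$, uniformly on $\Theta$,

$$c|\lambda|^{-\alpha}\le f(\lambda)\le C|\lambda|^{-\alpha},\qquad|f'(\lambda)|\le C|\lambda|^{-\alpha-1},\qquad|\gamma(l)|\le C(1+|l|)^{\bar\alpha-1}. \tag{5}$$

The last bound follows from $2|\gamma(l)|\le\int|f(\lambda+\pi/l)-f(\lambda)|$. It gives $|\gamma(l)|^q\le C(1+|l|)^{-4}$.

Let $\Lambda_m(\lambda)=m^{-1}|\sum_{t=1}^me^{it\lambda}|^2$. Both $f$ and $\Lambda_m$ have bounded integrals and are at most $C/|\lambda|$. Splitting a convolution at distance $|\lambda|/2$ from the pole of $f$ therefore gives

$$f*f\le Cf,\qquad\Lambda_m*f\le Cf. \tag{6}$$

Finally, $f\ge c$ and Parseval's identity give

$$\Big|\sum_la_l\Big|+\Big(\sum_la_l^2\Big)^{1/2}\le C\|a\|_\theta . \tag{7}$$

*Proof of Lemma 1.* Write the standardized process as $U=W'+\sigma_1\xi$, where $\sigma_1^2$ is half the infimum of $f_\theta/\gamma_\theta(0)$ over $\theta$ and $\lambda$. The divergence between the laws of $Y$ is at most that between the laws of $(W',Y)$. The two covariance matrices of $W'$ agree within a factor $1\pm C\eta$, which contributes at most $Cn\eta^2$.

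The law of $W'_1$ does not depend on the parameters. The remaining contribution is thus $n$ times the divergence between the two laws of $(W'_1,Y_1)$. Given $U_1$, the variable $W_1'$ is normal with fixed variance and mean proportional to $U_1$. By the chain rule and convexity, that divergence is at most

$$KL(p_0,p)+CE(X-X')^2 .$$

Here $j\sim p_0$ and, given $j$, the pair $(X,X')$ is any coupling of standard normals conditioned on the $j$th cells of $p_0$ and of $p$.

Both $KL(p_0,p)$ and $\sup|F-F_0|$ are at most $\sum p_0\log_+(p_0/p)\le v$, where $v=v(p)$. Let $\Phi(X')$ be the increasing affine image of $\Phi(X)$ on each cell. Then $|\Phi(X)-\Phi(X')|\le v$. Hence $|X-X'|\le Cv^{1/2}$ outside the event $\min\{\Phi(X),1-\Phi(X)\}<2v^{1/2}$, which has probability at most $4v^{1/2}$.

On its $j$th cell, $X'$ has density $p_0(j)/p(j)$ relative to the standard normal law. Splitting according to whether this ratio exceeds $e^{X'^2/4}$ gives $EX'^4\le C+16v^2$. The Cauchy-Schwarz inequality now gives $E(X-X')^2\le Cv^{1/4}$. $\square$

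*Proof of Lemma 2.* First take $B(z)=z$. Then

$$\widetilde{\mathsf M_Ba}(\lambda')=\int\tilde a(\lambda)\{f(\lambda-\lambda')-f(\lambda)\}.$$

So $\mathsf M_B$ acts on $\tilde af\in L_2$ as the integral operator with kernel

$$\mathcal K(\lambda',\lambda)=f(\lambda')\{f(\lambda-\lambda')-f(\lambda)\}/f(\lambda).$$

If $|\lambda'|\le|\lambda|/2$, then (5) gives $|\mathcal K|\le C|\lambda'|^{1-\alpha}/|\lambda|\le C|\lambda-\lambda'|^{-\alpha}$. Otherwise $f(\lambda')\le Cf(\lambda)$ and $|\lambda-\lambda'|\le3|\lambda'|$, and the same final bound holds. By Young's inequality the operator is bounded. Removing the strip $|\lambda-\lambda'|<\eta$ leaves a bounded kernel and changes the operator by $O(\eta^{1-\alpha})$ in norm. The operator is therefore compact.

For general $B$, use the Taylor polynomial of degree $q-1$ at zero. Its nonconstant terms are multiples of powers of the operator just considered. The remainder maps $a$ to $\sum_la_lr_l(1-\cos l\lambda)f$, where $|r_l|\le C\|B\|_{C^q}l^{-4}$. We have $\|(1-\cos l\lambda)f\|_2\le Cl$, so by (7) this is an absolutely convergent series of rank one operators. $\square$

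*Proof of Lemma 3.* By (7), $\sum|a_l|\le Ck^{1/2}$, and hence $k\sum|a_l|\le Cm^{1/2}$.

We use standard Wiener chaos calculus (Nourdin and Peccati 2012, Chapter 2). Colons denote Wick products. The vector $h_t$ represents $W_t$ in the underlying Hilbert space, so that $\langle h_t,h_{t'}\rangle=\gamma_W(t-t')$, where $\gamma_W(l)=\gamma(l)$ for $l\ne0$. Below, $\phi$ and $\psi$ are bounded functions with bounded derivatives of every order. Define

$$B_{ii'}(z)=E\phi^{(i)}(X)\psi^{(i')}(X'),$$

where $(X,X')$ is centered normal with variances $\gamma_W(0)$ and covariance $z$. Since $B_{ii'}'=B_{i+1,i'+1}$, these functions have bounded derivatives.

*Step 1: linear forms.* For $0\le j\le2q$,

$$E\Big\|\sum_{t'}A_{tt'}\psi(W_{t'})h_{t'}^{\otimes j}\Big\|^2\le C. \tag{8}$$

Indeed, the expected inner product of $\psi(W_0)h_0^{\otimes j}$ and $\psi(W_l)h_l^{\otimes j}$ is a smooth function of $\gamma_W(l)$. By Taylor's formula it is a polynomial in $\gamma_W(l)$ plus a summable sequence. By (6), its spectral measure consists of an atom at zero and a density bounded by $Cf$. The symbol $2\tilde a$ of $A$ vanishes at zero. So the left side of (8) is at most $C\int\tilde a^2f\le C$.

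*Step 2: quadratic forms.* Let $S=\sum_{t=1}^m\phi(W_t)\{A\psi(W)\}_t$. Let $\mu_j$ be the $j$th derivative of the mean of one summand under a common shift of all the $W_t$. We claim that

$$S-ES=\sum_{j=1}^{2q-1}\frac{\mu_j}{j!}\sum_{t=1}^m{:}W_t^j{:}\ +\ O_{L_2}(m^{1/2}). \tag{9}$$

The $j$th chaos component of the summand at $t$ is

$$\frac{\mu_j}{j!}\,{:}W_t^j{:}+\sum_{i+i'=j}\frac1{i!\,i'!}\sum_l(\mathsf M_{B_{ii'}}a)_l\big(2\,{:}W_t^j{:}-{:}W_t^iW_{t+l}^{i'}{:}-{:}W_t^iW_{t-l}^{i'}{:}\big).$$

Fix $(i,i')$, put $a^*=\mathsf M_{B_{ii'}}a$, and sum over $t$. If $i'=0$ the term vanishes. If $i=0$ the sum telescopes, and its norm is at most $Ck\sum|a_l|\le Cm^{1/2}$. If $i,i'\ge1$, the spectral representation bounds its variance by

$$Cm\int(\widetilde{a^*})^2\,f^{*i'}\,(\Lambda_m*f^{*i})\le Cm\|a^*\|_\theta^2\le Cm,$$

where we used (6) and Lemma 2.

The components of order at least $2q$ have total variance at most $E\|\nabla^{2q}S\|^2$, where $\nabla$ is the Malliavin derivative. This derivative is a sum of boundedly many permutations of the tensors

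$$\sum_{t=1}^m\sum_{t'}A_{tt'}\phi^{(i)}(W_t)\psi^{(i')}(W_{t'})\,h_t^{\otimes i}\otimes h_{t'}^{\otimes i'},\qquad i+i'=2q .$$

If $i\ge q$, the Gram matrix of the $h_t^{\otimes i}$ has bounded absolute row sums. The expected squared norm of the tensor is then at most $Cm$, by (8). If $i'\ge q$, replace the restriction $1\le t\le m$ by $1\le t'\le m$. This changes the tensor by at most $Ck\sum|a_l|$ in norm, and the same argument applies because $A$ is symmetric. This proves (9).

*Step 3: functions of a fixed window.* Expansion (9) also holds for the sum of translates of a function of a fixed window of $W$ with bounded derivatives. Its $j$th chaos component is $(\mu_j/j!)\,{:}W_0^j{:}$ plus a bounded combination of terms ${:}W_{t_1}\cdots W_{t_j}{:}-{:}W_0^j{:}$. Each such term has a spectral kernel whose squared modulus is at most $C\sum_i\lambda_i^2$. Since $\lambda^2f(\lambda)$ is bounded, integrating first in $\lambda_i$ shows that the sum of its translates has variance at most $Cm$. For orders at least $2q$, use the derivative bound of Step 2. The translates of $h_{t_1}\otimes\cdots\otimes h_{t_{2q}}$ have summable inner products, so this part also has variance at most $Cm$.

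*Step 4: conclusion.* Take $\psi(w)=\Phi\{(w-\tau)/\sigma\}$. Then

$$E(G_a\mid W)=\psi(W_0)\{A\psi(W)\}_0+A_{00}\psi(W_0)\{1-\psi(W_0)\},$$

and $A_{00}$ is bounded by (7). Steps 2 and 3 thus apply to $E(m\bar G\mid W)$, with total coefficients $\mu_j=(-1)^je_\theta^{(j)}(\tau)$. They also apply to its derivative in $\tau$, with $\mu_j=(-1)^je_\theta^{(j+1)}(\tau)$. By (5), $\mathrm{Var}(\sum_{t\le m}{:}W_t^j{:})\le Cm^{1+\bar\alpha}$. For any $\tau_1\in I$ and any smooth $H$,

$$\sup_IH^2\le2H(\tau_1)^2+2\int_IH'(\tau)^2d\tau. \tag{10}$$

Applied to $H=E(\bar G\mid W)-e_\theta$, this gives the required bound for the conditional mean.

It remains to bound the conditional variance. If $k<t\le m-k$, changing $V_t$ changes $m\bar G$ by at most $2|(AV)_t|+C$. At the other $O(k)$ relevant times the change is at most $Ck^{1/2}$. The Efron-Stein inequality and (7) give

$$\mathrm{Var}(m\bar G\mid W)\le Cm+C\sum_{t=1}^m\{A\psi(W)\}_t^2 .$$

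By (8) and (10), the supremum of this over $I$ has expectation at most $Cm$. $\square$

*Proof of Lemma 4.* Constants in this proof may depend on the subsequence. Put

$$\Delta=\log(f_\theta/f_0),\qquad\rho=f_\theta/f_0-1,\qquad J=\lceil\epsilon^{-1/s}\rceil,\qquad\omega=\epsilon J^{1/2}\log J .$$

Since $s>3/2$, we have $J^{1/2}\omega^2=o(\epsilon)$ and $J^3=o(m)$.

*Step 1: size of the perturbation.* The cosine coefficients of $\Delta$ are $(\alpha-\alpha_0)/j+b_j-b_{0j}$. Considering those with $j>J'$ gives, for every $\theta\in\Theta$ and $J'\ge1$,

$$|\alpha-\alpha_0|\le CJ'^{1/2}\Big[d(\theta,\theta_0)+\Big\{\sum_{j>J'}(b_j-b_{0j})^2\Big\}^{1/2}\Big]. \tag{11}$$

Taking $J'=J$ yields $|\alpha-\alpha_0|\le C\epsilon J^{1/2}$. Splitting the sum at $J$ then yields $\sum|b_j-b_{0j}|\le C\omega$. Therefore $|\Delta(\lambda)|\le C\omega\log(2\pi/|\lambda|)$, and

$$\|\rho-\Delta\|_2\le C\omega^2=o(\epsilon),\qquad\sup_l|\gamma_\theta(l)-\gamma_0(l)|\le C\omega .$$

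Pass to a subsequence along which $\rho/\epsilon$ converges weakly in $L_2$. Its limit $\rho_*$ is even, and $\int\rho_*=0$ because $\int\Delta=0$.

*Step 2: expansion of the mean.* Write $\gamma_\theta(l)=\gamma_0(l)+u-x_l$, where

$$u=\gamma_\theta(0)-\gamma_0(0),\qquad x_l=\int(1-\cos l\lambda)f_0\rho .$$

For $G$ depending on a fixed window, its mean $e_G(\tau,u,x)$ is a smooth function near $o=(\tau_0,0,0)$. It satisfies the heat equation $\partial_ue_G=\frac12\partial_\tau^2e_G$, since $u$ is added to every entry of the covariance matrix. For $G_a$ we use

$$e_{G_a}(\tau,u,x)=\sum_la_l\chi\{\tau,u,\gamma_0(l)-x_l\}.$$

Here $\chi(\tau,u,z)$ is the probability that exactly one of two centered normals, with variances $\gamma_0(0)+u$ and covariance $z+u$, exceeds $\tau$. It satisfies the same heat equation. Its derivatives are bounded on the relevant range, because $\sup_{l\ge1}|\gamma_0(l)|<\gamma_0(0)$. Also $\chi_*=-\partial_z\chi(\tau_0,0,0)$ is positive.

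Call $G$ *flat* if $\partial_\tau^je_G(o)=0$ for $1\le j\le4q$. Let $\pi(\tau)={\Pr}_{\theta_0}(Z_0>\tau)$ and $H_{j,N}=\prod_{i=1}^j(V_{iN}-\pi_0)$. As $N\to\infty$, the $\tau$-derivatives of the mean of $H_{j,N}$ at $o$ converge to those of $\{\pi(\tau)-\pi_0\}^j$. For orders and indices between $1$ and $4q$, the limits form a nonsingular triangular matrix. Hence there are fixed functions $G^{(1)},\dots,G^{(4q)}$ of a finite window with $\partial_\tau^ie_{G^{(j)}}(o)=1\{i=j\}$ for $1\le i\le 4q$.

Now let $G=G_a+G'$ be flat, where $\sum|a_l|\le CJ^{1/2}$ and $G'$ is bounded and depends on a fixed window. For $\tau\in I(\theta)$,

$$|\tau-\tau_0|+|u|\le C(m^{-\delta}+\omega)\le C\epsilon^{2\delta}.$$

By the heat equation, $\partial_\tau^i\partial_u^{i'}e_G(o)=0$ whenever $1\le i+2i'\le4q$. Expand to first order in $x$, and expand the value at $x=0$ to order $q-1$ in $(\tau,u)$. For $0\le j\le2q$ this gives, uniformly on $I(\theta)$,

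$$\partial_\tau^j\{e_G(\tau,u,x)-e_G(o)\}=\sum_lx_l\,\partial_{x_l}\partial_\tau^je_G(\tau,u,0)+o(\epsilon), \tag{12}$$

since the remainder is $O\{J^{1/2}(\omega^2+\epsilon^{2\delta q})\}$. The same argument with $u=0$ and $x=0$ proves all the assertions about $e_{\theta_0}$. It remains to choose a flat $G$ that detects $\theta$.

*Step 3: the case $\rho_*\ne0$.* For each $l$, we have $x_l/\epsilon\to x_l^*=\int(1-\cos l\lambda)f_0\rho_*$. On functions of finitely many $V_t$, define

$$\mathcal DG=\sum_lx_l^*\,\partial_{x_l}e_G(o).$$

By (12), it suffices to find one flat $G$ with $\mathcal DG\ne0$.

Suppose there is none. By linear algebra, $\mathcal DG=\sum_{j=1}^{4q}c_j\partial_\tau^je_G(o)$ for all $G$, with fixed $c_j$. Take $G=1\{V_0\ne V_l\}$ and let $l\to\infty$. Since $\chi_*>0$, the sequence $x_l^*$ has a finite limit $x_\infty^*$.

Put $\mathcal D'G=\mathcal DG+x_\infty^*\partial_ue_G(o)$. This is the derivative of the mean along the covariance perturbation $y_l=x_\infty^*-x_l^*$, and $y_l\to0$. By the heat equation, $\mathcal D'G=\sum_jc_j'\partial_\tau^je_G(o)$ for some constants $c_j'$.

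Suppose that the largest $j$ with $c_j'\ne0$ is at least two. Apply the last identity to $H_{j,N}$ and let $N\to\infty$. The right side tends to $c_j'\,j!\,\pi'(\tau_0)^j\ne0$. On the left, the covariance matrix and its perturbation both become diagonal. The limit is then a first derivative of a product of $j\ge2$ vanishing factors, which is zero. This contradiction shows that $\mathcal D'G=c_1'\partial_\tau e_G(o)$.

Consequently the direction $(-c_1',y)$ in threshold and covariance leaves $EV_0$ and every $EV_0V_l$ unchanged to first order. The first fact fixes the standardized threshold. The second then fixes each correlation, because a bivariate normal orthant probability has positive derivative in the correlation. Hence $y=c'\gamma_0$ for a real constant $c'$, and

$$\int(1-\cos l\lambda)f_0(\rho_*-c')=0\quad\text{for all }l .$$

It follows that all cosine coefficients of the even integrable function $(1-\cos\lambda)f_0(\rho_*-c')$ vanish. So $\rho_*$ is constant, and $\int\rho_*=0$ forces $\rho_*=0$. This contradicts the assumption of Step 3.

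*Step 4: the case $\rho_*=0$.* Let $J_1=K_1J$ and $J_2=K_2J_1$, for large fixed integers $K_1,K_2$. Let $\Delta_1$ be the Fourier sum of $\Delta$ of degree $J_1$. Step 1 gives $\|\Delta-\Delta_1\|_2\le CK_1^{-1/2}\epsilon$, and the Cauchy-Schwarz inequality gives $\Delta_1^2\le2J_1\epsilon^2$. Define

$$w(\lambda)=\sum_{l\le J_2}w_l(1-\cos l\lambda),$$

with $w_l=l^{-1-\alpha_0}$ if $\alpha_0>0$, and $w_l=1/J_2$ if $\alpha_0=0$. Then $0\le wf_0\le C$ everywhere and $wf_0\ge c$ for $|\lambda|\ge1/J_2$, with constants free of $J_2$.

The even trigonometric polynomial $w\Delta_1/\epsilon$ vanishes at zero. It therefore equals $\tilde a$ for a sequence $a$ supported on $\{1,\dots,k\}$, where $k=2J_2$. We have $\|a\|_{\theta_0}\le C$ and, for $K_1,K_2$ large enough,

$$\int\tilde af_0\rho\ge\frac c\epsilon\int_{|\lambda|\ge1/J_2}\Delta_1^2-C\|\Delta-\Delta_1\|_2-o(\epsilon)\ge c\epsilon . \tag{13}$$

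We also have $\|a\|_\theta\le C$. Indeed, $f_\theta/f_0\le e^{C\omega\log k}\le C$ for $|\lambda|\ge k^{-3}$, while $|\tilde af_\theta|\le Ck^{5/2}|\lambda|\le C$ for the remaining $\lambda$.

Set

$$G=G_a-\sum_{j=1}^{4q}\{\partial_\tau^je_{G_a}(o)\}\,G^{(j)} .$$

The coefficients in braces are bounded, by Lemma 2 and (7). Thus $G$ is flat, and regular under both parameters.

Since $x_l=o(\epsilon)$ for each fixed $l$, the $G^{(j)}$ contribute $o(\epsilon)$ to the sum in (12). The contribution of $G_a$ is

$$\int\widetilde{\mathsf M_Ba}\,f_0\rho,\qquad B=-\partial_z\partial_\tau^j\chi(\tau,u,\cdot),$$

with $\mathsf M_B$ formed under $\theta_0$. By Lemma 2 this is $O(\epsilon)$.

For $j=0$, the function $B$ converges in $C^q$ to $B_0=-\partial_z\chi(\tau_0,0,\cdot)$. The operator $\mathsf M_{B_0}-\chi_*$ is compact, and $\rho/\epsilon\to0$ weakly. The contribution is therefore $\chi_*\int\tilde af_0\rho+o(\epsilon)$, and (13) completes the proof. $\square$

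*Proof of Lemma 5.* If the lemma fails, it fails along a sequence $m\to\infty$, $\theta=\theta_m$, with $m\,d(\theta,\theta_0)^2\to\infty$. We find a subsequence along which both errors tend to zero.

First consider thresholds outside $I(\theta)$. The $V_t$ are monotone in $\tau$. So a block can be central at such a threshold only if, at an endpoint of $I(\theta)$, the average of $V_1,\dots,V_m$ is at least $m^{-\delta}$ from its mean. By Lemma 3 this average has variance at most $Cm^{-4\delta}$. These thresholds therefore contribute at most $Cm^{-2\delta}$. The same holds under $\theta_0$.

If $d(\theta,\theta_0)\to0$, take $G$ from Lemma 4. Let $R$ be the event that $|\bar G-e_{\theta_0}(\tau_0)|$ exceeds a small fixed multiple of $\epsilon$. Under both parameters, the bound in Lemma 3 is $O(m^{-1}+m^{\bar\alpha-1}\epsilon^2)=o(\epsilon^2)$. The conditional Chebyshev inequality finishes this case.

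Otherwise, compactness of $\Theta$ in the product topology gives a subsequence with $\theta\to\theta_*\ne\theta_0$. By the normalization in (1), $f_{\theta_*}$ is not proportional to $f_0$. Their correlations therefore differ at some lag $l$. For $G=V_0V_l$, the means on $I(\theta)$ and on $I(\theta_0)$ converge uniformly to different limits. Lemma 3 and the Chebyshev inequality apply again. $\square$

*Proof of Lemma 6.* The spectral density of $W$ is within constant factors of $|1-e^{i\lambda}|^{-\alpha}$. It is enough to prove (3) for the latter. The increments then have spectral density $|1-e^{i\lambda}|^{2\nu}$, with $\nu=1-\alpha/2$. Their covariance at lag $l\ge2$ is

$$-\frac{\Gamma(1+2\nu)\sin(\pi\nu)}{\pi}\,\frac{\Gamma(l-\nu)}{\Gamma(l+1+\nu)}=O(l^{\alpha-3}),$$

uniformly in $\alpha$. For coefficient vectors $y_i$ with Euclidean norms $|y_i|$, and for $i\ne i'$, it follows that

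$$|\mathrm{Cov}(y_i'X_i,\,y_{i'}'X_{i'})|\le C|i-i'|^{-2}m^{\alpha-2}|y_i||y_{i'}| .$$

The Fourier transform of $y_i$ satisfies $|\hat y_i|^2\le3m|y_i|^2$. So at least half of $\int|\hat y_i|^2$ comes from $|\lambda|\ge1/(3m)$, which gives $\mathrm{Var}(y_i'X_i)\ge cm^{\alpha-2}|y_i|^2$. The correlations between the $y_i'X_i$ are thus at most $C|i-i'|^{-2}$ in absolute value, and (3) follows. $\square$

*Proof of Theorem 1.* Place $N=\lfloor n/(4m)\rfloor$ blocks in $\{1,\dots,n\}$ at spacing $4m$. Let $\mathcal E$ be the event that at least $N/2$ of them are central. Under $P_0$, a block fails to be central with probability at most $Cm^{-2\delta}$. Markov's inequality gives the bound on $P_0(\mathcal E^c)$.

Let $\mathcal R_\theta$ be the event that at least $N/4$ blocks are central and satisfy the event $R$ of Lemma 5. Under $\theta_0$, call a block wrong if it is central and satisfies $R$. Under $\theta$, call it wrong if it is central and does not satisfy $R$. Each of the two error events in the theorem implies that the number $T$ of wrong blocks is at least $N/4$.

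Given $W$, the blocks are independent. Whatever $p$ is, block $i$ is wrong with conditional probability at most $\zeta(X_i)$, where $\zeta$ is the relevant supremum in Lemma 5. By Lemma 6, inequality (4) and convexity,

$$Ee^{T/\kappa}\le E\prod_i\{1+(e^{1/\kappa}-1)\zeta(X_i)\}\le\{1+(e-1)E\zeta(X_1)\}^{N/\kappa}\le e^{N/(8\kappa)} .$$

Hence $\Pr(T\ge N/4)\le e^{-N/(8\kappa)}$. $\square$

*Proof of Theorem 2.* We follow the prior mass and testing scheme of Ghosal and van der Vaart (2007), working on the event of Theorem 1. We may assume $M_n\le\log n$. Let $k_n=\lceil(n/\log n)^{1/(2\beta+1)}\rceil$.

*Prior mass.* The de la Vallée Poussin approximation of $g_0$ of degree at most $k_n$ has uniform error $O(\epsilon_n)$. Its coefficients $b^*$ are those of $g_0$ multiplied by numbers in $[0,1]$, so they lie in the $k_n$-dimensional ellipsoid $\mathcal B$. Consider the set on which

$$K=k_n,\qquad b\in(1-n^{-2})b^*+n^{-2}\mathcal B,\qquad|\alpha-\alpha_0|\le n^{-2},\qquad v(p)\le n^{-4}.$$

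By (2), it has prior mass at least $e^{-Cn\epsilon_n^2}$. On this set $\|g_\theta-g_0\|_\infty\le C\epsilon_n$, and the change in $\alpha$ alters each covariance by $O(n^{-2})$. Lemma 1 then gives $KL(P_0,P_{p,\theta})\le Cn\epsilon_n^2$.

We have $E_0\log_+(P_0/P_{p,\theta})\le KL(P_0,P_{p,\theta})+1$. By the inequalities of Jensen and Markov,

$$\int(P_{p,\theta}/P_0)\,d\Pi\ge e^{-M_nn\epsilon_n^2}$$

with probability tending to one. By Fubini's theorem, a set $\mathcal A_n$ therefore has vanishing posterior probability if there are events $\mathcal E_n$ with

$$P_0(\mathcal E_n)\to1,\qquad\int_{\mathcal A_n}P_{p,\theta}(\mathcal E_n)\,d\Pi\le Ce^{-2M_nn\epsilon_n^2}. \tag{14}$$

*The spectrum.* The Poisson tail bound gives (14) for $\{K>\bar k\}$, where $\bar k=\lceil C_1M_nk_n\rceil$ and $C_1$ is large.

Cover $\{K\le\bar k,\ d(\theta,\theta_0)>M_n\epsilon_n\}$ by a net of its own points, with mesh $n^{-2}$ in the distance $|\alpha-\alpha'|+\sum|b_j-b_j'|$. At most $\exp(CM_nn\epsilon_n^2)$ points are needed. Apply Theorem 1 with $m=\lceil C^2(M_n\epsilon_n)^{-2}\rceil$, so that $n/m\ge cM_n^2n\epsilon_n^2$. Let $\mathcal E_n$ be $\mathcal E$ with the rejection regions of all net points removed. Then $P_0(\mathcal E_n)\to1$.

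If $\theta'$ is the net point nearest to $\theta$, their correlation matrices differ by $O(1/n)$ in Frobenius norm. The eigenvalues are bounded below, so the $\chi^2$ divergence between the two Gaussian laws is at most one for large $n$. Hence, for every $p$,

$$P_{p,\theta}(\mathcal E_n)\le\{2P_{p,\theta'}(\mathcal E_n)\}^{1/2}\le2e^{-cM_n^2n\epsilon_n^2}.$$

This verifies (14) and proves the first assertion.

*The memory parameter.* On $\{K\le\bar k,\ d(\theta,\theta_0)\le M_n\epsilon_n\}$, apply (11) with $J'=\bar k$. Since $\sum_{j>\bar k}b_{0j}^2\le C\bar k^{-2\beta}$, we get $|\alpha-\alpha_0|\le CM_n^{3/2}k_n^{1/2}\epsilon_n$. As $M_n\to\infty$ is arbitrary, this is the stated rate.

*The marginal.* We may now restrict to $|\alpha-\alpha_0|\le1/\log n$. Splitting the spectrum at $|\lambda|=1/n$ shows that the correlation matrix has norm at most $Cn^{\alpha_0}$. Let $F_n$ be the empirical distribution function. Inequality (4), applied to single coordinates, and Hoeffding's lemma give

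$$P_{p,\theta}\{|F_n(j)-F(j)|>x\}\le2\exp(-cn^{1-\alpha_0}x^2).$$

Put $x_n=M_nn^{\alpha_0/2}\epsilon_n$ and $\mathcal E_n=\{\sup_j|F_n(j)-F_0(j)|\le x_n/2\}$. The same bound at $n$ latent quantiles, together with monotonicity, shows that $P_0(\mathcal E_n)\to1$. If $\sup_j|F(j)-F_0(j)|>x_n$, then $P_{p,\theta}(\mathcal E_n)\le2\exp(-cM_n^2n\epsilon_n^2)$. So (14) holds once more. $\square$

*Proof of Corollary 1.* Let $\eta=n^{-9}$ and $J=\lceil n^{1/(8\beta+8)}\rceil$. The moment assumption gives $\sum_{j>J}(1+j)^4p_0(j)\le\eta$ for large $n$.

For $0\le j\le J$, let $U_j$ be the set of kernels with mean within $1/4$ of $j+1/2$ and precision in $[J,2J]$. Each such kernel gives the count $j$ probability at least $1-\eta$, and $U_j$ has base measure at least $e^{-CJ^3}$. Let $U_*$ be the set of kernels with mean in $[-1,1]$ and precision in $[1,2]$. Each of these gives every count $j$ probability at least $e^{-C(1+j)^2}$.

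Represent the Dirichlet masses of the $U_j$, of $U_*$ and of the remainder as normalized independent gamma variables. Put $\eta'=\eta/(J+1)$. Require the variable for $U_j$ to lie in $[p_0(j)+\eta',\,p_0(j)+2\eta']$, and the other two variables to lie in $[\eta,2\eta]$. From the gamma density, each requirement has probability at least $e^{-CJ^3}\eta'^{\,C}$. All of them hold with probability at least $e^{-CJ^4}\ge e^{-Cn\epsilon_n^2}$.

On this event, $p(j)\ge(1-\eta)p_0(j)/(1+6\eta)$ for $j\le J$, and $p(j)\ge(\eta/2)e^{-C(1+j)^2}$ for all $j$. Therefore $v(p)^2\le C\eta\log^2(1/\eta)\le n^{-8}$ for large $n$. $\square$
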